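# Convex Group Clustering in the Plane: Near-Linear Inapproximability and a Square-Root Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

The *total within group distance* (TWGD) of a partition is the sum of the distances between points that share a group. Estivill-Castro showed that minimising it over partitions of $n$ planar points into $p$ groups with disjoint convex hulls is NP-hard, and suggested that the problem might admit a polynomial approximation scheme.

We show that, for every $\varepsilon>0$, even a ratio of $n^{1-\varepsilon}$ is NP-hard to achieve for unweighted points in the plane. This is nearly tight, since a ratio of $O(n)$ is achievable for such points. Achieving $n^{1-\varepsilon}$ is also W[1]-hard in $p$, and it cannot be done in time $f(p)n^{o(\sqrt p)}$ unless $k$-cliques in $N$-vertex graphs can be detected in time $g(k)N^{o(k)}$. We match this exponent in the plane: for fixed $\varepsilon$, a ratio of $1+\varepsilon$ is achievable in time $n^{O(\sqrt p)}$ times a polynomial in the input length, even with weights.

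KEYWORDS: min-sum clustering, disjoint convex hulls, hardness of approximation, parameterised complexity, computational geometry.

## 1 Introduction

A clustering of spatial data is often expected to meet two demands. The points of a group should be close to one another, and different groups should occupy separate regions of the map. Estivill-Castro [12] expressed the first demand as an objective and the second as a constraint.

**Definition 1.1** *Let $X\subset\mathbb Z^2$ consist of $n$ distinct points with positive integer weights $w_x$, and let $p\le n$. For a group $C\subseteq X$ and a partition $P=X_1|\ldots|X_r$ of $X$, put*

$$\mathrm{cost}(C)=\sum_{\{x,y\}\subseteq C}w_xw_y\|x-y\|,\qquad \mathrm{TWGD}(P)=\sum_{j=1}^r\mathrm{cost}(X_j).$$

*The partition is* CH-DISJOINT *if the convex hulls of its groups are pairwise disjoint. We write* OPT *for the least* TWGD *value of a* CH-DISJOINT *partition into at most $p$ groups.*

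Asking for exactly $p$ groups gives the same optimum, because a vertex of a hull can always be split off as a singleton. An instance is *unweighted* if all weights are 1.

The main theorem of [12] shows that finding an optimal partition is NP-hard. It leaves open the hope, expressed in the same paper, of an approximation scheme in the style of Arora, Raghavan and Rao [2]. It also leaves open the possibility of fast algorithms for small $p$. We address both questions.

1. For unweighted planar instances, the best polynomial-time ratio is $n^{1-o(1)}$ unless P = NP (Theorem 3.1 and Proposition 4.1). The hardness of the ratio $n^{1-\varepsilon}$ survives if $p^{1-\varepsilon}$ extra groups are allowed. With weights written in binary, the ratio $2^{n^a}$ is NP-hard for every constant $a$ (Corollary 3.8).

2. The ratio $n^{1-\varepsilon}$ is W[1]-hard in $p$. Achieving it in time $f(p)n^{o(\sqrt p)}$ would solve CLIQUE in time $g(k)N^{o(k)}$ (Theorem 3.1).

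3. In the plane, an exponent of $O(\sqrt p)$ already suffices for the ratio $1+\varepsilon$ (Theorem 4.2).

Section 2 relates these results to earlier work. Section 3 proves the lower bounds, Section 4 gives the algorithms, and Section 5 lists what remains open.

**Notation:** $\|\cdot\|$ is the Euclidean norm, and "hull" means closed convex hull. For a function $\psi$ on points, $\psi(C)=\sum_{x\in C}\psi(x)$. CLIQUE asks whether a simple graph $G$ with $N$ vertices has $k$ pairwise adjacent vertices, where $2\le k\le N$. We often use the following *lattice bound*: two disjoint hulls of integer points, each of diameter at most $\Delta\ge1$, are at distance at least $1/\Delta$. Indeed, the distance is attained between two vertices, or it is an altitude of a triangle of area at least $1/2$ whose base is a side of one hull.

## 2 The convex restriction

Without the restriction on hulls, TWGD minimisation is now usually called *min-sum clustering*, and it can be approximated well. There is an $O(\log n)$-approximation in every metric [5], a quasi-polynomial approximation scheme in fixed dimension [22], and an approximation scheme that is fixed-parameter tractable in $p$ [16]. The inapproximability factor proved for general metrics in [10] is a constant. Theorem 3.1 shows that, under the usual complexity assumptions, none of these algorithms has a CH-DISJOINT analogue, even in the plane.

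With the restriction, the problem on a line is solved by dynamic programming over contiguous groups, an approach that goes back to Fisher [13]. In the plane, the method of Capoyleas, Rote and Woeginger [7] lists all CH-DISJOINT partitions in $n^{O(p)}$ time. We know of no earlier lower bound for the restricted problem beyond [12].

Exponents of order $\sqrt p$ are known for planar problems in which each group is described by a representative from a given list [9, 20]. The difficulty here is that a group may have many sides, and its cost depends on all of them jointly. Bai, Fomin and Xu [4] meet the same difficulty for exact planar $k$-means, where they obtain the exponent $O(k/(\log k)^{2/3})$. Like them, we state running-time lower bounds directly in terms of CLIQUE, without using the Exponential Time Hypothesis.

Our reduction passes through the problem of covering some points by disjoint convex sets that avoid other points, called obstacles. Agarwal and Suri [1] proved NP-hardness for such a problem with triangles. W[1]-hardness is known for separating two point sets by lines [6], for covering one of them by boxes that avoid the other [14], and for covering points in space by disjoint planar polygons [17]. The rings of points used in [14] play a role similar to that of our windows. In those problems the parameter counts only the lines or covering objects. For us each obstacle uses up a group, so the parameter must also count the obstacles.

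## 3 TWGD restricted to CH-DISJOINT partitions is hard to approximate

Take the points $-1,0,1$ on a line, with weights $1,M,1$, and let $p=2$. Putting the two light points together costs 2, whereas every CH-DISJOINT partition costs at least $M$. A heavy point is therefore an obstacle for the hulls of the other groups. We exploit this effect, and later imitate the weights by rows of unweighted points.

**Theorem 3.1** *Fix $0<\varepsilon<1$. Given an unweighted planar instance with coordinates of absolute value at most $n^4$, and an integer $B$, consider the task of distinguishing $\mathrm{OPT}\le B$ from $\mathrm{OPT}>n^{1-\varepsilon}B$.*

*(a) The task is NP-hard.*

*(b) It is W[1]-hard with parameter $p$.*

*(c) If it can be solved in time $f(p)n^{o(\sqrt p)}$ for a computable $f$, then* CLIQUE *can be solved in time $g(k)N^{o(k)}$ for a computable $g$.*

The proof is by component design. We first turn CLIQUE into a flow problem on a honeycomb with $O(k^2)$ edges. Each edge then becomes a long thin group that tilts about an obstacle at its middle, and its slope is the flow on the edge. Each vertex becomes a patch of lattice points with some holes, which three such groups must cover together. A further $O(k^2)$ obstacles force every solution to have this shape.

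### 3.1 Flows on a honeycomb

Let $\mathbf 1_1,\mathbf 1_2,\mathbf 1_3$ be the unit vectors of $\mathbb Z^3$ and let $\mathbf 1$ be their sum. Indices are taken cyclically in $\{1,2,3\}$.

A point of $\mathbb Z^3$ is a *black vertex* if its coordinates sum to 0, a *white vertex* if they sum to 1, and a *face* if they sum to $-1$. An edge of *type* $i$ joins a black vertex $b$ to $b+\mathbf 1_i$. A face $F$ has the six vertices $F+\mathbf 1_i$ and $F+\mathbf 1_i+\mathbf 1_j$ ($i\ne j$), which form a cycle. The three faces at a vertex $v$ are

$$F_j(v)=v-\mathbf 1_j\quad(v\text{ black}),\qquad F_j(v)=v-\mathbf 1+\mathbf 1_j\quad(v\text{ white}).$$

The ends $v,v'$ of an edge of type $i$ share two faces, and $F_{i\pm1}(v')=F_{i\mp1}(v)$.

The face $(r,s,-1-r-s)$ is *active* if $1\le r,s\le k$. The vertices of active faces are *inner*. Let $E$ be the set of edges with at least one inner end, and put $q=|E|=\Theta(k^2)$. The remaining ends of these edges are *outer*.

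An outer vertex $v$ lies on only one edge of $E$. For if it had inner neighbours $v',v''$ along types $i\ne j$, then $F_i(v')$ and $F_j(v'')$ would be active. Their midpoint is a face at $v$, and it would be active too.

We encode CLIQUE as in Marx's grid tiling problem [19]. A *label* of the active face $(r,s,-1-r-s)$ is an ordered pair of vertices of $G$, equal if $r=s$ and adjacent if $r\ne s$. Labels of active faces that share a vertex are *compatible* if equal $r$ implies equal first entries and equal $s$ implies equal second entries. In a compatible labelling of all active faces, each row and each column selects one vertex of $G$, and row $r$ selects the same vertex as column $r$. So such a labelling exists exactly when $G$ has a $k$-clique.

Number the ordered pairs $1,\ldots,N^2$, and give inactive faces the label 0. Put $A=N^2+1$ and $R=2A^3$. The *potential* of a face $F=(r,s,-1-r-s)$ with label $\lambda$ is

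$$\phi(F)=2\lambda A^{(r-s)\bmod 3}.$$

Two faces that share an edge have different exponents, and $0\le\lambda<A$. Hence the difference of their potentials determines both labels.

For an inner vertex $v$, let $T_v$ be the set of triples

$$\big(\phi(F_{i+1}(v))-\phi(F_{i-1}(v))\big)_{i=1,2,3}$$

that arise from compatible labellings of its three faces. The entries of such a triple are even, sum to zero, and have absolute value at most $R-2$.

A *flow* assigns an integer $\tau_{v,i}$ to each end $v$ of each edge of $E$, where $i$ is the type of the edge, so that the two ends of an edge receive opposite numbers. It is *valid* if it vanishes at outer vertices and $\tau_v=(\tau_{v,1},\tau_{v,2},\tau_{v,3})\in T_v$ at every inner vertex.

**Lemma 3.2** *A valid flow exists if and only if $G$ has a $k$-clique.*

**Proof:** The potential differences of a compatible labelling form a valid flow, since all faces at an outer vertex are inactive.

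Conversely, given a valid flow, choose at each inner vertex $v$ a compatible labelling of its three faces that yields $\tau_v$. Adjacent inner vertices see the same potential difference on their two common faces, so they give these faces the same labels. Going round an active face, we find that its six vertices agree on its label. This gives a compatible labelling of all active faces. □

### 3.2 The components

Let $u_1=(1,0)$, $u_2=(0,1)$, $u_3=(-1,-1)$ and $\ell_i(z)=\det(u_i,z)$. Then

$$\ell_i(u_i)=0,\qquad \ell_i(u_{i\pm1})=\pm1,\qquad \ell_1+\ell_2+\ell_3=0.$$

The map $\ell=(\ell_1,\ell_2,\ell_3)$ is a bijection from $\mathbb Z^2$ onto the integer triples with sum zero. Put

$$K=40k,\qquad \Gamma=64R^2K^3,\qquad \pi(c)=c_1Ku_1+c_2K^2u_2+c_3K^3u_3\quad(c\in\mathbb R^3).$$

We draw the honeycomb by the map $\Gamma\pi$. The drawing has no crossings. Indeed, two distinct points $c,c'$ with the same image satisfy, say, $c_j<c'_j$ for all $j$, and hence $\sum\lfloor c_j\rfloor+3\le\sum\lceil c'_j\rceil$. But points on edges have $\sum\lfloor c_j\rfloor\ge0$ and $\sum\lceil c'_j\rceil\le1$.

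An edge $e$ of type $i$ with black end $b$ defines affine coordinates on the plane:

$$s_e(z)=-1+\frac{2\,\ell_{i-1}(z-\Gamma\pi(b))}{\Gamma K^i},\qquad h_e(z)=\ell_i(z-\Gamma\pi(b)).$$

The point with coordinates $(s,h)$ is

$$[s,h]_e=\Gamma\pi\big(b+\tfrac{s+1}2\mathbf 1_i\big)-h\,u_{i-1}.$$

Thus the black end is drawn at $[-1,0]_e$ and the white end at $[1,0]_e$.

We now define a set $L$ of *light points* and a set $H$ of *obstacles*.

*Edge components.* Each $e\in E$ has two light points, its *first anchor* $[-\frac12,-\frac R2]_e$ and its *second anchor* $[\frac12,-\frac R2]_e$. It also has two obstacles, its *pivot* $[0,-\frac34]_e$ and its *floor* $[0,-2R]_e$. An anchor has the type of its edge.

*Vertex components.* The *window* of an inner vertex $v$ consists of the light points

$$\Gamma\pi(v)+\zeta\quad\text{with}\quad\zeta\in\mathbb Z^2,\quad \ell_j(\zeta)\ge-R\ \ (j=1,2,3),\quad \ell(\zeta)\notin T_v.$$

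These points also satisfy $\ell_j(\zeta)\le2R$. The window of an outer vertex $v$ on an edge of type $i$ is the single light point $\Gamma\pi(v)+u_{i-1}$, for which $h_e=-1$.

*Blocking components.* These use the familiar fact that few points suffice to block all segments between the points of a grid (see [21] for blocking problems).

- For two anchors of different types, the two points that trisect the segment between them are obstacles.
- Let $x,x'$ be two first anchors, or two second anchors, of the same type. Let $b,b'$ be the black ends of their edges, and let $\mu$ be $b'-b$ divided by the greatest common divisor of its coordinates. Then $x+\frac13\Gamma\pi(\mu)$ and $x+\frac23\Gamma\pi(\mu)$ are obstacles. Both lie strictly between $x$ and $x'$.

We call these obstacles *blockers*.

The inner and outer vertices lie in an axis-parallel cube of side $3k$. Every blocker is the sum of one of $O(1)$ fixed vectors and a point $\Gamma\pi(c)$, where $c\in\frac13\mathbb Z^3$ lies in this cube and has coordinate sum zero. Hence

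$$|H|=O(k^2).$$

The set $L$ has $N^{O(1)}$ points. All coordinates are multiples of $\frac1{12}$ of magnitude $N^{O(1)}$, and the construction takes polynomial time.

The anchors, pivot and floor of $e$, and the points in the windows of its two ends, are *local* to $e$. All other constructed points are *foreign* to $e$.

**Lemma 3.3** *Let $e\in E$ have type $i$.*

*(i) Every point foreign to $e$ has $|h_e|\ge\Gamma-2R$.*

*(ii) Every constructed point has $|s_e|\le K^3-1$.*

*(iii) Let $z=\Gamma\pi(v)+\zeta$, where $v$ is an end of $e$ and $|\ell_j(\zeta)|\le4R$ for all $j$. Then $h_e(z)=\ell_i(\zeta)$. Moreover, $s_e(z)$ is within $1/(8R)$ of $-1$ if $v$ is black, and of $1$ if $v$ is white.*

**Proof:** Each point was constructed in the form $\Gamma\pi(c)+\zeta$, where the *site* $c\in\frac1{12}\mathbb Z^3$ lies in the cube and $|\ell_j(\zeta)|\le2R$ for all $j$. This gives $|s_e|\le1+12kK^2+4R/\Gamma$, which proves (ii). Part (iii) follows from the definitions, since $8R/\Gamma\le1/(8R)$.

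For (i), let $b$ be the black end of $e$. We have $12\,\ell_i(\pi(c-b))=mK^a-m'K^{a'}$. Here $a,a'$ are the two indices in $\{1,2,3\}$ other than $i$, and $m,m'$ are the corresponding coordinates of $12(c-b)$. These are integers of absolute value at most $36k<K$. So $|\ell_i(\pi(c-b))|\ge K/12\ge1$ unless $c$ lies on the line $b+\mathbb R\mathbf 1_i$. It remains to check that no foreign site lies on this line.

The only vertices on the line are the ends of $e$, and it contains no interior point of another edge. This deals with everything except blockers. For these it suffices to find two non-integral coordinates of the site. The site of an anchor of type $j$ is a black vertex plus $\theta\mathbf 1_j$, with $\theta\in\{\frac14,\frac34\}$.

For a blocker between types $j\ne j'$, the number $3c_j$ is congruent to $\theta$ or $2\theta$ modulo 1. So $c_j$ is not an integer, and likewise $c_{j'}$ is not.

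For a blocker within type $j$, the number $3c_j$ is congruent to $3\theta$ modulo 1, so $c_j$ is not an integer. The coordinates of $\mu$ have sum zero and no common factor, so at least two of them are not divisible by 3. One of these has index other than $j$, and it gives a second non-integral coordinate. □

In particular, the anchors and window points are all distinct, and $L\cap H=\emptyset$.

### 3.3 The components encode the flow

**Lemma 3.4** *If a valid flow exists, then $L$ has a* CH-DISJOINT *partition into $q$ groups whose hulls contain no obstacle.*

**Proof:** We form a group $C_e$ for each edge $e$. It receives the two anchors of $e$ and, if $e$ has an outer end, the window of that end.

At an inner vertex $v$, write $i^*=i-1$ if $v$ is black and $i^*=i+1$ if $v$ is white. For a window point $\Gamma\pi(v)+\zeta$, the numbers $\ell_j(\zeta)-\tau_{v,j}$ sum to zero. They are not all zero, because $\tau_v\in T_v$. So there is an index $i$ with

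$$\ell_i(\zeta)\le\tau_{v,i}-1\qquad\text{and}\qquad\ell_{i^*}(\zeta)\ge\tau_{v,i^*}.\tag{1}$$

Give the point to the edge of type $i$ at $v$.

Let $\sigma_e$ be the flow value at the white end of $e$. We claim that on $C_e$, and therefore on its hull,

$$-R\le h_e\le2R\qquad\text{and}\qquad h_e-\sigma_es_e\le-\tfrac78.\tag{2}$$

The first part is immediate. The second holds at the anchors because $|\sigma_e|\le R-2$. At inner windows it follows from (1) and Lemma 3.3(iii). At an outer window it holds because $h_e=-1$ and $\sigma_e=0$.

The pivot and the floor of $e$ violate (2). So does every other obstacle, by Lemma 3.3(i). Thus the hulls contain no obstacle.

The hull of $C_e$ lies within distance $3R$ of the drawn edge. By the lattice bound, edges without a common end are drawn at distance at least $\Gamma/(2K^3)>6R$, so their groups have disjoint hulls.

Now let $e$ and $e'$ share a vertex $v$, which must be inner. We may name them so that their types are $i$ and $i^*$. Write points as $z=\Gamma\pi(v)+\zeta$. Every point of $C_e$ has $\ell_{i^*}(\zeta)\ge\tau_{v,i^*}$. In the window of $v$ this is (1), and at the other points of $C_e$ the left side is at least $\Gamma/4-2R>R$. The inequality therefore holds on the hull of $C_e$.

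Suppose that $z$ lies in both hulls. By (2), both $\ell_i(\zeta)$ and $\ell_{i^*}(\zeta)$ lie in $[-R,2R]$, so all three $|\ell_j(\zeta)|$ are at most $4R$. Lemma 3.3(iii) and (2), applied to $e'$, now give

$$\ell_{i^*}(\zeta)=h_{e'}(z)\le-\tfrac78+\tau_{v,i^*}+\tfrac18<\tau_{v,i^*}.$$

This is a contradiction. □

For the converse we need to know that the two anchors of an edge stay together. We use a special case of the characterisation of unique non-crossing matchings by Asinowski, Miltzow and Rote [3], and include a short proof.

**Lemma 3.5** *Let $a_1,\ldots,a_m$ have distinct abscissae, and let $a'_j$ lie vertically above $a_j$. If $\rho$ is a permutation for which the segments $a_ja'_{\rho(j)}$ are pairwise disjoint, then $\rho$ is the identity.*

**Proof:** Discard the fixed points of $\rho$, and suppose that some indices remain. Direct each segment from its tail $a_j$ to its head $a'_{\rho(j)}$. None of these segments is vertical.

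Let $S_j$ be the segment that meets the vertical line through $a_j$ at the lowest point. That point is not a head, since the only head on the line lies above the tail $a_j$.

We show, from left to right, that $S_j$ is directed to the right. If $S_j$ does not extend to the left of the line, it starts there, and the claim holds. Otherwise it also meets the preceding line. By induction the lowest segment on that line is directed to the right. It does not end there, so it reaches the present line. Disjoint segments cannot exchange their vertical order, so that segment is $S_j$.

Hence $S_j$ continues to the right of its line for every $j$. This is impossible for the rightmost line. □

The next lemma allows hulls to contain obstacles, at a price. This is what will let us dispense with weights.

**Lemma 3.6** *Suppose that $L$ has a* CH-DISJOINT *partition in which the number of groups plus the number of obstacles lying in their hulls is at most $q$. Then a valid flow exists.*

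**Proof:** Consider a group with $j\ge1$ first anchors, listed in lexicographic order. The $j-1$ open segments between consecutive anchors are disjoint, and each contains two blockers. So the group contributes at least $2j-1\ge j$ to the count. A group with no first anchor contributes at least 1.

There are $q$ first anchors, and no obstacle lies in two hulls. It follows that there are exactly $q$ groups, that each has one first anchor, and that no hull contains an obstacle.

The blockers now ensure that each group has exactly one second anchor, of the same type as its first anchor. The anchor pairs of one type are translates of one another, and they lie on distinct parallel lines by Lemma 3.3(i). We apply Lemma 3.5 to each type, after a rotation. It shows that each group contains the two anchors of a single edge $e$. Call this group $C_e$.

The hull of $C_e$ lies strictly on one side of a line through the pivot, and strictly on one side of a line through the floor. It contains $[0,-R/2]_e$, which lies between these two obstacles. Hence there are real numbers $\sigma,\sigma'$ such that

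$$-2R+\sigma's_e<h_e<-\tfrac34+\sigma s_e\qquad\text{on }C_e.\tag{3}$$

Substituting the anchors gives $|\sigma|<R-\frac32$ and $|\sigma'|<3R$. By Lemma 3.3(ii), we get $|h_e|\le3RK^3<\Gamma-2R$ on $C_e$. So $C_e$ contains only points local to $e$.

Give the white end of $e$ an integer nearest to $\sigma$, and give the black end its negative. This defines a flow with all $|\tau_{v,i}|<R$. If $e$ has type $i$, then (3) and Lemma 3.3(iii) show that every window point $\Gamma\pi(v)+\zeta$ in $C_e$ satisfies

$$\ell_i(\zeta)<-\tfrac34+\big(\tau_{v,i}+\tfrac12\big)+\tfrac18<\tau_{v,i}.\tag{4}$$

At an outer vertex, (4) reads $-1<\tau_{v,i}$, so $\tau_{v,i}\ge0$.

At an inner vertex $v$, every window point satisfies (4) for some $i$. Consequently,

> $(*)$ every integer triple with sum zero that is coordinatewise at least $\tau_v$ belongs to $T_v$.

Indeed, such a triple has entries at least $-R$, so otherwise it would give a window point that violates (4) for all three $i$.

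Suppose that the entries of $\tau_v$ had sum $-m<0$. By $(*)$, both $\tau_v+(m,0,0)$ and $\tau_v+(m-1,1,0)$ would lie in $T_v$. This is impossible, because all triples in $T_v$ have even entries.

So the flow values at each vertex have a non-negative sum. The total over all vertices is zero, since the two ends of each edge cancel. Hence every one of these sums is zero. The flow therefore vanishes at outer vertices, and $(*)$ gives $\tau_v\in T_v$ at inner vertices. □

### 3.4 From obstacles to a gap

Multiply all coordinates by 12, so that they become integers, and put

$$p=q+|H|=\Theta(k^2).$$

Let $\Delta=N^{O(1)}$ be an integer, at least 2, that bounds $p$, $|L|$, the diameter of $L\cup H$, and the absolute values of its coordinates.

For an integer $M\ge\Delta$, the *row* of an obstacle $o$ is the set of $2M$ points $M^3o+(j,0)$ with $j\in\mathbb Z$ and $1\le|j|\le M$. Let $X$ consist of $M^3L$ and all the rows, with unit weights. Then $2M\le n\le3\Delta M$, and all coordinates have absolute value at most $n^4$. Put $B=5\Delta^3M^3$.

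**Lemma 3.7** *If $G$ has a $k$-clique, then $\mathrm{OPT}\le B$. Otherwise*

$$\mathrm{OPT}\ge\frac{M^4}{2\Delta}\ge\frac{n}{30\Delta^5}\,B.$$

**Proof:** If there is a clique, take the scaled partition from Lemma 3.4 and make each row a group. By the lattice bound, the centre of a row is at distance at least $M^3/\Delta>M$ from each light hull. The centres of different rows are at least $M^3>2M$ apart. So the partition is CH-DISJOINT. Its value is at most $|L|^2\Delta M^3+4|H|M^3\le B$.

Conversely, take a CH-DISJOINT partition into at most $p$ groups with value below $M^4/(2\Delta)$. For the left half of a row, choose a group that contains at least $M/p$ of its points, and do the same for the right half. A chosen group lies entirely within its row. Indeed, any other point is at distance at least $M^3-2M\ge M^3/2$ from the row, and would make the group cost at least $M^4/(2p)$.

Thus each row contains at least one whole group. If the two groups chosen for a row coincide, their hull contains the centre of the row. So a row whose centre lies in the hull of a group with light points contains at least two whole groups.

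Now restrict the partition to the light points. The number of its groups, plus the number of obstacles in their hulls, is at most $p-|H|=q$. By Lemmas 3.6 and 3.2, $G$ has a $k$-clique. □

**Proof of Theorem 3.1:** Choose an absolute constant $c$ with $30\Delta^5<N^c$, and take $M=N^{\lceil c/\varepsilon\rceil}$. Since $n\ge M$, the gap in Lemma 3.7 exceeds $n/N^c\ge n^{1-\varepsilon}$. The reduction runs in polynomial time, with $n=N^{O(1)}$ and $p=\Theta(k^2)$. Parts (a) and (b) follow because CLIQUE is NP-hard and W[1]-hard in $k$. Part (c) follows by substituting these values of $n$ and $p$. □

**Corollary 3.8** *The following hold in the plane.*

*(a) There is a constant $a$ such that no polynomial algorithm achieves the ratio $n/(\log_2 n)^a$ on all large unweighted instances, unless* CLIQUE *can be solved in time $2^{O(N^\delta)}$ for every $\delta>0$.*

*(b) Fix $0<\varepsilon<1$. Unless P = NP, no polynomial algorithm finds, for every unweighted instance, a* CH-DISJOINT *partition with at most $p+p^{1-\varepsilon}$ groups and value at most $n^{1-\varepsilon}\,\mathrm{OPT}$.*

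*(c) With weights written in binary, the ratio $2^{n^a}$ is NP-hard to achieve for every fixed positive integer $a$.*

**Proof:** (a) Suppose that such an algorithm exists for every $a$. Given $\delta$, take $a=c/\delta$ and $M=\max\{\Delta,2^{\lceil N^\delta\rceil}\}$. The gap exceeds $n/N^c\ge n/(\log_2n)^a$. So the algorithm decides CLIQUE in time $n^{O(1)}=2^{O(N^\delta)}$.

(b) Take $r=p^{\lceil1/\varepsilon\rceil}$ copies of $X$ whose hulls are at least $M^4$ apart, and ask for $rp$ groups. If there is a clique, the optimum is at most $rB$.

The allowed number of groups is $rp+(rp)^{1-\varepsilon}<r(p+1)$. In an allowed partition of value below $M^4/(2\Delta)$, no group meets two copies, so some copy has at most $p$ groups. By Lemma 3.7, $G$ then has a clique. With $n'=rn$ points in all, the gap exceeds $n'/(r^2N^c)$. This is at least $(n')^{1-\varepsilon}$ for $M=(r^2N^c)^{\lceil1/\varepsilon\rceil}$.

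(c) Use the $n$ points of $L\cup H$, with weight 1 on $L$ and weight $M=2^{n^a}\Delta^3+1$ on $H$. If there is a clique, then $\mathrm{OPT}\le\Delta^3$ by Lemma 3.4. If $\mathrm{OPT}<M$, then every obstacle is a singleton in an optimal partition, and Lemmas 3.6 and 3.2 give a clique. □

## 4 Algorithms that match the lower bounds

We begin with the ratio. A standard comparison with the $p$-median objective shows that the exponent $1-\varepsilon$ in Theorem 3.1 cannot be raised above 1.

**Proposition 4.1** *For unweighted instances, a* CH-DISJOINT *partition into at most $p$ groups with value $O(n)\cdot\mathrm{OPT}$ can be found in polynomial time.*

**Proof:** The cost of a group is at least the sum of the distances from its points to any one of them. So the optimal $p$-median value, with centres in $X$, is at most OPT.

Compute centres that approximate this value within a constant factor [8]. (The $\ell_1$ metric may be used in this step to avoid square roots.) Assign each point to its nearest centre in the Euclidean metric, breaking ties by index. The resulting Voronoi regions are convex and pairwise disjoint. By the triangle inequality, a group $C$ with centre $z$ costs at most $(|C|-1)\sum_{x\in C}\|x-z\|$. □

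We turn to the running time.

**Theorem 4.2** *For $0<\varepsilon\le1$ and any weighted planar instance, a* CH-DISJOINT *partition into at most $p$ groups with value at most $(1+\varepsilon)\mathrm{OPT}$ can be found deterministically in time*

$$2^{O(\sqrt p\,\varepsilon^{-1}\log(2/\varepsilon))}\;n^{O(\sqrt p)}$$

*times a polynomial in the input length.*

We may assume $p<n$, so that $\mathrm{OPT}\ge1$. Put $t=\lceil48/\varepsilon\rceil$. The proof encloses the groups in polygons with few vertices, replaces the cost by an additive function, and then assembles the polygons from triangles.

### 4.1 Enclosing polygons

That disjoint convex sets can be enclosed in polygons of linear total size is classical [7, 11]. We also need the vertices to come from a short list that is known in advance.

**Lemma 4.3** *A set $U$ of $O(n^4)$ rational points with the following property can be computed in polynomial time. For every* CH-DISJOINT *partition $X_1|\ldots|X_r$ with $r\le p$, there are pairwise disjoint convex polygons $Q_1,\ldots,Q_r$ such that $X_j$ lies in the interior of $Q_j$. Their vertices lie in $U$ and number at most $10p$ in total.*

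**Proof:** Let $\Delta$ be the $\ell_1$-diameter of $X$, let $\gamma=1/(10\Delta)$, and let $S=[-\gamma,\gamma]^2$. Let $U$ be the set of crossing points of the lines spanned by $X+\gamma\{\pm1,\pm3\}^2$.

By the lattice bound, the polygons $K_j=\mathrm{conv}(X_j)+2S$ are pairwise disjoint. Call a vertical line *generic* if it passes through none of their vertices. Call two of the polygons *neighbours* if they are consecutive along some generic line. When a vertical line sweeps the plane, each polygon creates at most two consecutive pairs on entering and one on leaving. So there are at most $3p$ pairs of neighbours.

For each such pair, choose a weakly separating line that contains a side of one of the two polygons. Let $Q'_j$ be the intersection of the bounding box of $K_j$ with the closed half-planes that contain $K_j$ and are bounded by the lines chosen for its pairs. At most $4p+6p$ half-planes are used in total.

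A generic line meets $Q'_j$ exactly when it meets $K_j$. Along the line, the intervals cut out by consecutive polygons $Q'_j$ are weakly separated, in the same order as the $K_j$. Hence the $Q'_j$ have disjoint interiors.

Finally, let $Q_j=\{z:z+S\subseteq Q'_j\}$. This polygon contains $X_j+S$ and lies in the interior of $Q'_j$. It is obtained by translating each defining half-plane of $Q'_j$ by a corner of $S$, so its vertices lie in $U$. □

### 4.2 Additive upper bounds on the cost

A *profile* is a pair of functions $\psi:X\to\mathbb R_{\ge0}$ and $\lambda:X\to\mathbb Z_{\ge0}$. A group $C$ *fits* the profile if $\lambda(C)\le(t+1)n$.

The next lemma applies the sampling idea of Inaba, Katoh and Imai [15] to the energy distance. Describing a min-sum group by a few auxiliary points is also the idea behind the hubs of [22].

**Lemma 4.4** *One can list $n^{O(1)}t^{O(t)}$ profiles such that*

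*(i) $\mathrm{cost}(C)\le\psi(C)$ whenever $C$ fits a listed profile $(\psi,\lambda)$;*

*(ii) every non-empty $C\subseteq X$ fits a listed profile with $\psi(C)\le(1+47/t)\,\mathrm{cost}(C)$.*

**Proof:** For a tuple $Y=(y_1,\ldots,y_t)$ of points in the plane, put

$$\varphi_Y(x)=\frac1t\sum_i\|x-y_i\|-\frac1{2t^2}\sum_{i,j}\|y_i-y_j\|.$$

This is non-negative by the triangle inequality.

Let $C$ have total weight $W$. Let $x,x'$ be independent random points of $C$, chosen in proportion to their weights, and put $D=\mathbb E\|x-x'\|$. Then $\mathrm{cost}(C)=W^2D/2$.

The energy inequality [23] states that

$$2\,\mathbb E\|x-y\|\ge\mathbb E\|x-x'\|+\mathbb E\|y-y'\|$$

for independent Euclidean random vectors with finite means, where $x'$ is distributed as $x$ and $y'$ as $y$. Taking $y$ uniform on the entries of $Y$, we obtain

$$\mathbb E_x\varphi_Y(x)\ge D/2\qquad\text{for every }Y.\tag{5}$$

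We next find a short list of tuples, one of which makes (5) nearly tight. Suppose $D>0$, and choose $z\in C$ with $\mathbb E\|x-z\|\le D$. Draw the $y_i$ independently with the distribution of $x$. The expectation of the left side of (5) is then

$$D-\Big(1-\frac1t\Big)\frac D2=\frac D2+\frac D{2t}.$$

Apply Markov's inequality to the non-negative slack in (5) and to $\sum_i\|y_i-z\|$. With positive probability, the slack is at most $3D/(2t)$ and all $\|y_i-z\|$ are at most $3tD$. Fix such a tuple.

Let $\rho\in[D,2D)$ be an integer power of two, and move each $y_i$ to a nearest point of $z+(\rho/t)\mathbb Z^2$. Each point moves by at most $2D/t$, so $\varphi_Y$ changes by at most $4D/t$. We now have

$$y_i\in z+\frac\rho t\{-3t^2,\ldots,3t^2\}^2,\qquad\mathbb E_x\varphi_Y(x)\le\Big(1+\frac{11}t\Big)\frac D2.\tag{6}$$

If $D=0$, then $C=\{z\}$, and $Y=(z,\ldots,z)$ satisfies (6) for any $\rho$.

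Let $a,b$ give the largest term of $\mathrm{cost}(C)$, and let $d$ be the heaviest point of $C$. Then $\rho$ is within a factor $2n^2$ of $w_aw_b\|a-b\|_1/w_d^2$. So $O(n^3\log n)$ values of $\rho$ suffice for all groups, and $n^{O(1)}t^{O(t)}$ tuples $Y$ suffice for (6).

For each such $Y$, and each $\widehat W=jw_d/t$ with $d\in X$ and $j\in\{1,\ldots,tn\}$, list the profile

$$\psi(x)=\Big(1+\frac1t\Big)\widehat W\,w_x\,\varphi_Y(x),\qquad\lambda(x)=\Big\lceil\frac{tn\,w_x}{\widehat W}\Big\rceil.$$

If $C$ fits this profile, then $W\le(1+1/t)\widehat W$, and (5) gives (i).

For (ii), take $Y$ as in (6) and choose $\widehat W\in[W,(1+1/t)W]$. This is possible with $d$ the heaviest point of $C$. Then $\lambda(C)\le tn+n$, and

$$\psi(C)\le(1+1/t)^2(1+11/t)\,\mathrm{cost}(C)\le(1+47/t)\,\mathrm{cost}(C).\qquad\square$$

In the algorithm, each value $\psi(x)$ is rounded up to a rational number, with error at most $1/(tn)$. This preserves (i), and adds at most $1/t\le\mathrm{OPT}/t$ to the total over any partition.

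### 4.3 Assembling the polygons

Fix a rational triangle $T_0$ that contains $U\cup X$ in its interior, and add its corners to $U$. A triangle $T$ *owns* a point $x\in X$ if $x+(\eta,\eta^2)\in T$ for all sufficiently small $\eta>0$. Let $X(T)$ be the set of points it owns. If finitely many triangles with disjoint interiors cover $T_0$, then each point of $X$ has exactly one owner.

As in [4], a polygon with many sides will be cut into a fan. A *tile* is a non-degenerate counterclockwise triangle $T=(a,b,c)$ with corners in $U$ and a *mark* on each side. There are two kinds.

An *empty tile* has $X(T)=\emptyset$, three blank marks, and price 0.

A *fan tile* carries a listed profile $\Pi=(\psi,\lambda)$ and has price $\psi(X(T))$. It must satisfy the following conditions.

1. Its *apex* $a$ is lexicographically smaller than $b$ and $c$.
2. The side $ab$ is either blank or marked $(\Pi,b^-,m)$. In the first case the tile is *opening*, and we put $m=0$. In the second case $m\ge0$ is an integer, $b^-\in U$, and $b^-,b,c$ make a strict left turn.
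3. The number $m'=m+\lambda(X(T))$ is at most $(t+1)n$.
4. The side $bc$ is blank. The side $ca$ is either blank or marked $(\Pi,b,m')$.
5. No blank side contains a point of $X$.

There are $n^{O(1)}t^{O(t)}$ tiles and marks.

The *boundary* of a tile is the formal sum of its three directed, marked sides, where reversing a side and keeping its mark changes its sign. A *mosaic* is a finite multiset of tiles whose boundaries add up to the blank counterclockwise boundary of $T_0$. Its price is the sum of the prices of its tiles.

**Lemma 4.5** *A mosaic with at most $p$ opening tiles yields a* CH-DISJOINT *partition into at most $p$ groups whose value is at most the price of the mosaic.*

**Proof:** Ignore the marks and add winding numbers. A point that is on no side lies in exactly one tile if it is inside $T_0$, and in none otherwise. So the tiles cover $T_0$ with disjoint interiors. In particular, no directed side occurs twice.

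Each non-blank side is therefore cancelled by exactly one reversed side with the same mark. The side $ab$ of a fan tile is lexicographically increasing, and its side $ca$ is decreasing. Hence a marked side $ca$ is cancelled by the first side of a fan tile with the same apex and the same profile.

The fan tiles thus form maximal chains $(a,v_1,v_2),(a,v_2,v_3),\ldots$ The directions of the vectors $v_j-a$ increase strictly within $(-\pi/2,\pi/2]$, so no chain closes up. Each chain starts with an opening tile, and its union is a simple polygon with blank sides.

The angle of this polygon at $a$ is less than $\pi$. So are the angles at the first and last $v_j$, which are angles of triangles, and so are the remaining angles, by condition 2. The polygon is therefore convex.

Let the points owned by the tiles of one chain form a group, and discard empty groups. Every point of $X$ lies in exactly one group. By condition 5, each group lies in the interior of its polygon, so the partition is CH-DISJOINT. The counters in the marks show that each group fits its profile. Lemma 4.4(i) then bounds its cost by the price of its chain. □

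**Proof of Theorem 4.2:** Take an optimal partition, the polygons given by Lemma 4.3, and the profiles given by Lemma 4.4(ii). Triangulate each polygon as a fan from its lexicographically smallest vertex. Extend these fans to a triangulation of $T_0$, using no further vertices other than the corners of $T_0$. The triangles outside the polygons own no points.

Mark the diagonals of each fan as conditions 2 and 4 prescribe, and leave all other sides blank. We obtain a mosaic with at most $26p$ tiles, of which at most $p$ are opening. Its price is at most $(1+48/t)\mathrm{OPT}\le(1+\varepsilon)\mathrm{OPT}$.

The adjacency graph of its tiles is planar and has degree at most 3. By the theorem of Lipton and Tarjan [18], a planar graph on $m$ nodes has a set of at most $\sqrt{8m}$ nodes whose removal leaves two mutually non-adjacent parts, each with at most $2m/3$ nodes. List the separator first, and then list each of the two parts recursively. The number of edges that leave any prefix of this order is at most

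$$\sum_{j\ge0}3\sqrt{8m(2/3)^j}=O(\sqrt m).$$

So, for an absolute constant $c_0$, the tiles can be ordered in such a way that every partial sum of their boundaries has at most $c_0\sqrt p$ terms.

The algorithm builds an acyclic graph whose nodes are triples $(\beta,j,r)$. Here $\beta$ is a formal sum of at most $c_0\sqrt p$ directed marked segments with ends in $U$, the integer $j\le26p$ counts tiles, and $r\le p$ counts opening tiles. An arc adds the boundary of one tile to $\beta$ and updates the two counters. Its length is the price of that tile.

The algorithm finds a shortest path from $(0,0,0)$ to a node whose first entry is the blank boundary of $T_0$. The ordered mosaic above is such a path, so the shortest one has length at most $(1+\varepsilon)\mathrm{OPT}$. Every such path is a mosaic with at most $p$ opening tiles, and Lemma 4.5 turns it into the required partition. The graph has $(n\,t^t)^{O(\sqrt p)}$ nodes and arcs, which gives the stated running time. □

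## 5 Final Remarks

On a line, requiring disjoint hulls makes TWGD easy to minimise. In the plane it has the opposite effect. The unrestricted problem has a logarithmic approximation, while for the unweighted restricted problem no polynomial algorithm improves on the $O(n)$ guarantee of a Voronoi partition by a factor $n^{\varepsilon}$, unless P = NP. Moreover, unless CLIQUE can be solved in time $g(k)N^{o(k)}$, the ratios $1+\varepsilon$ and $n^{1-\varepsilon}$ require the same order of exponent, namely $\sqrt p$.

Three questions remain open. Theorem 4.2 is an approximation scheme, and we do not know whether the exact optimum can be found with the same exponent. Our lower bounds hold in every dimension from two upwards, but Theorem 4.2 uses planarity, and the right exponent in three dimensions is unknown to us. Finally, the blockers rely on collinearity, and it would be interesting to obtain the same bounds for points in general position.

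## References

[1] P.K. Agarwal and S. Suri. Surface approximation and geometric partitions. *SIAM J. on Computing*, 27(4):1016–1035, 1998.

[2] S. Arora, P. Raghavan, and S. Rao. Approximation schemes for Euclidean $k$-medians and related problems. In *30th ACM Symposium on Theory of Computing*, 1998.

[3] A. Asinowski, T. Miltzow, and G. Rote. Quasi-parallel segments and characterization of unique bichromatic matchings. arXiv:1302.4400, 2013.

[4] T. Bai, F. Fomin, and X. Xu. Exact Euclidean $k$-means: faster in the plane, hard beyond it. arXiv:2612.26377, 2026.

[5] B. Behsaz, Z. Friggstad, M.R. Salavatipour, and R. Sivakumar. Approximation algorithms for min-sum $k$-clustering and balanced $k$-median. *Algorithmica*, 81:1006–1030, 2019.

[6] É. Bonnet, P. Giannopoulos, and M. Lampis. On the parameterized complexity of red-blue points separation. arXiv:1710.00637, 2017.

[7] V. Capoyleas, G. Rote, and G. Woeginger. Geometric clusterings. *J. of Algorithms*, 12:341–356, 1991.

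[8] M. Charikar, S. Guha, É. Tardos, and D.B. Shmoys. A constant-factor approximation algorithm for the $k$-median problem. *J. of Computer and System Sciences*, 65(1):129–149, 2002.

[9] V. Cohen-Addad, A. de Mesmay, E. Rotenberg, and A. Roytman. The bane of low-dimensionality clustering. In *ACM-SIAM Symposium on Discrete Algorithms*, 2018.

[10] V. Cohen-Addad, Karthik C. S., and E. Lee. On approximability of clustering problems without candidate centers. In *ACM-SIAM Symposium on Discrete Algorithms*, 2021.

[11] H. Edelsbrunner, A.D. Robison, and X. Shen. Covering convex sets with non-overlapping polygons. *Discrete Mathematics*, 81:153–164, 1990.

[12] V. Estivill-Castro. Convex group clustering of large geo-referenced data sets. In *11th Canadian Conf. on Computational Geometry*, 1999. Full version.

[13] W.D. Fisher. On grouping for maximum homogeneity. *J. American Statistical Association*, 53:789–798, 1958.

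[14] L.H. Herrera and P. Pérez-Lantero. Parameterized complexity of boxes class cover. arXiv:2612.32886, 2026.

[15] M. Inaba, N. Katoh, and H. Imai. Applications of weighted Voronoi diagrams and randomization to variance-based $k$-clustering. In *10th Symposium on Computational Geometry*, 1994.

[16] Karthik C. S., E. Lee, Y. Rabani, C. Schwiegelshohn, and S. Zhou. A fixed parameter sublinear time approximation scheme for metric min-sum clustering. arXiv:2610.15148, 2026.

[17] M. Kundu and S. Nandi. Covering things with disjoint things: from segments to planar patches. arXiv:2612.05607, 2026.

[18] R.J. Lipton and R.E. Tarjan. A separator theorem for planar graphs. *SIAM J. on Applied Mathematics*, 36(2):177–189, 1979.

[19] D. Marx. On the optimality of planar and geometric approximation schemes. In *48th IEEE Symposium on Foundations of Computer Science*, 2007.

[20] D. Marx and M. Pilipczuk. Optimal parameterized algorithms for planar facility location problems using Voronoi diagrams. arXiv:1504.05476, 2015.

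[21] J. Matoušek. Blocking visibility for points in general position. *Discrete & Computational Geometry*, 42:219–223, 2009.

[22] I. Naderi, M. Rezapour, and M.R. Salavatipour. Approximation schemes for min-sum $k$-clustering. In *31st European Symposium on Algorithms*, 2023.

[23] G.J. Székely and M.L. Rizzo. Energy statistics: a class of statistics based on distances. *J. of Statistical Planning and Inference*, 143(8):1249–1272, 2013.
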